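# How Much Noise Excitation Can Closed-loop Identification Use? An Exact Minimax Bound for Gaussian Noise with Exponentially Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-loop instrumental variable methods for additive MIMO systems avoid noise modeling by discarding the excitation that the noise supplies. This paper determines how much of that excitation must be discarded. The signals are Gaussian, the controller is known, and the unknown noise filter and its inverse decay at a known exponential rate $a$, with a known norm bound. For loops whose conditioning grows subpolynomially in the sample size $N$, the local minimax variance is given exactly by the Fisher information with the first $(\log N)/(2a)$ lags of its noise part removed. An instrumental variable step with delayed residuals attains it. For a lightly damped mode with decay rate $\sigma$, under a controller that stabilizes the undamped plant, the usable fraction of the noise excitation is $N^{-\sigma/a}$. Without any reference, modes slower than $a$ have minimax squared error $N^{-1+\sigma/a}$, up to logarithms, if the controller and closed-loop poles are faster than $a$.

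## 1 Introduction

A plant under feedback is excited by the reference and by the output noise that returns through the controller. The direct prediction error method uses both, but needs a correct noise model [4]. Instrumental variable (IV) methods built on the reference need no such model for consistency, and their best covariance reflects the reference alone [2,3].

González, van der Hulst, Classens and Oomen [1] develop the second approach for structured additive continuous-time MIMO systems, with lightly damped modal models as the main application. For white noise, their closed-loop estimator is optimal among such IV methods. Its information falls short of the Fisher information by the whole noise contribution. This leaves open whether the shortfall is a necessary price for not knowing the noise dynamics.

The closest earlier results suggest that it is. Forssell and Ljung [4] show that the covariance of the direct method tends to the reference-only covariance as the order of the noise model grows. Galrinho, Rojas and Hjalmarsson [5] reach that limit with a semi-parametric method. Recent finite-time work also uses the injected signal as the instrument [6]. However, the limits in [4,5] hold the plant fixed while the noise model becomes arbitrarily long. They do not describe a structure that rings much longer than any noise correlation detectable in the record.

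We give an exact answer that covers both situations. It assumes Gaussian signals, a known controller, and a known exponential bound of rate $a$ on the noise filter and its inverse. The contributions are:

- **C1.** For a reference of positive definite spectrum and loops with conditioning $N^{o(1)}$, we prove a local minimax lower bound for all estimators. We construct an IV estimator that attains it, including the constant (Theorems 1 and 2).
- **C2.** We evaluate the bound for modal systems with vanishing damping, under a controller that stabilizes the undamped limit. At a mode with decay rate $\sigma$, the noise spectrum $\Phi_v$ acts as an additional reference spectrum $N^{-\sigma/a}\Phi_v$. The covariance formula of [1] is therefore optimal for that pole if and only if $\sigma\log N\to\infty$ (Theorem 3).
- **C3.** For a fixed modal plant with no reference, we find the minimax rate for the poles up to logarithms. Here the modes are slower than $a$, and the controller and closed-loop poles are faster (Theorem 4).

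Several ingredients are classical. Delayed signals have long been used as instruments [7], and the exponential growth of pole variance with model order is studied in [8]. Logarithmic cutoffs are standard for analytic classes [9,10], as are fractional error exponents in analytic extrapolation [11]. We also use least favorable submodels and one-step corrections [12]. The new results are the matching bounds and the law $N^{-\sigma/a}$.

Section 2 states the problem and Section 3 defines the estimator. Section 4 proves the general bounds, and Section 5 treats modal models. Section 6 gives numerical values and Section 7 concludes. Three technical lemmas are proved in the Appendix.

*Notation.* The Euclidean or Frobenius norm is $|\cdot|$, and $q$ is the forward shift. For causal matrix filters $X=\sum_{l\ge0}X_lq^{-l}$ and $Y$, set

$$
\langle X,Y\rangle=\sum_l\operatorname{tr}(X_lY_l^\top),\qquad \|X\|_*=\sum_l(1+l)|X_l|,\qquad \|X\|_{[\alpha]}=\sum_le^{\alpha l}|X_l|,
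$$

and $\|X\|_2^2=\langle X,X\rangle$. The two weighted norms are submultiplicative, and $\|XY\|_2\le\min\{\|X\|_*\|Y\|_2,\|X\|_2\|Y\|_*\}$. The filters $X^{\le d}$ and $X^{>d}$ retain the indicated lags. We write

$$
\Gamma_l(X)=\sum_jX_{j+l}X_j^\top,\qquad \hat\Gamma(f,g)=\frac1N\sum_{k=1}^Nf(k)g(k)^\top .
$$

The derivative in a parameter direction $b$ is $\partial_b$. Constants $C$ do not depend on $N$ and may change between lines.

## 2 System and model setup

Time is measured in sampling periods. Let $G(\theta)$ be the zero-order hold equivalent of a strictly proper additive model $\sum_{i=1}^K\mathbf B_i(p)/A_i(p)$ of fixed orders, whose coefficients depend smoothly on $\theta\in\Theta$. Thus $\theta$ may be the unstructured or the structured parameter vector of [1]. The data $\{r(k),u(k),y(k)\}_{k=1}^N$ satisfy

$$
y=G(\theta)u+v,\qquad u=C_{\rm d}(r-y),\qquad v=He,\qquad r=R\eta, \tag{1}
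$$

where $C_{\rm d}$ is a known proper rational controller. With $S=(I+GC_{\rm d})^{-1}$ and $S_u=C_{\rm d}S$, we have $r-y=S(r-v)$ and $u=S_u(r-v)$.

For known $a,L>0$, the unknown noise filter belongs to

$$
\mathcal H=\{H:\ H\text{ and }W=H^{-1}\text{ are causal},\ \|H\|_{[a]}\le L,\ \|W\|_{[a]}\le L,\ H_0=H_0^\top\succ0\}.
$$

No noise order is assumed. Every normalized biproper rational filter with poles and zeros in $|z|<e^{-a}$ belongs to $\mathcal H$ for large enough $L$.

**Assumption 1 (Signals).** The process $x=(\eta^\top,e^\top)^\top$ is standard Gaussian white noise for $k\ge1$, and all signals vanish for $k\le0$. The filter $R$ is fixed, known, rational and stable, with a stable causal inverse.

Define the strictly causal filters

$$
F_b=(\partial_bG)S_u,\qquad A_b=WF_bR,\qquad B_b=WF_bH,
$$

and write $A_j,B_j$ when $b$ is the $j$th coordinate vector. The whitened output gradient is $W(\partial_bG)u=A_b\eta-B_be$. The central object is the matrix $J(d)=J(d;\theta,H)$ given by

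$$
b^\top J(d)\,b=\|A_b\|_2^2+\|B_b^{>d}\|_2^2 . \tag{2}
$$

The matrix $J(0)$ is the asymptotic Fisher information per sample when $H$ is known. The matrix $J(\infty)$ is its reference part. For white noise, $J(\infty)^{-1}$ is the covariance $\mathbf P$ of [1, Theorem 2], or the optimally weighted $\mathbf P_{\rm S}$ of [1, Theorem 3] in the structured case.

Fix $H^\circ\in\mathcal H$ with $\|H^\circ\|_{[a]},\|W^\circ\|_{[a]}<L$. Let $\theta^\circ$ be a point whose $N^{-1/3}$-ball lies in $\Theta$, and let $c\ne0$. Both $\theta^\circ$ and $c$ may depend on $N$. Our aim is to determine the local minimax risk

$$
\mathcal M_N=\inf_{T}\ \sup_{\substack{H\in\mathcal H\\ |\theta-\theta^\circ|+\|H-H^\circ\|_*\le N^{-1/3}}}\mathbb E_{\theta,H}(T-c^\top\theta)^2, \tag{3}
$$

where $T$ ranges over all estimators. We write $J^\circ(d)=J(d;\theta^\circ,H^\circ)$.

To include light damping, the loop may vary with $N$ as follows.

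**Assumption 2 (Conditioning).** The dimensions are fixed and the controller order is bounded. The controller and the compact convex set $\Theta$, which has nonempty interior, may depend on $N$. There is $\kappa=\kappa_N\ge\log N$ with $\log\kappa=o(\log N)$ such that, on $\Theta$:

1. $G$ is twice continuously differentiable in $\|\cdot\|_{[1/\kappa]}$. In this norm, $S$, $S_u$, $G$ and the first two derivatives of $G$ are bounded by $\kappa$.
2. $|\theta-\theta'|\le\kappa\|S(\theta)-S(\theta')\|_2$.

A fixed stable plant in a fixed stable loop with $J^\circ(\infty)\succ0$ satisfies both conditions on a small ball, with a constant in place of $\kappa$. Indeed, $\partial_bS=-SF_b$ is then nonzero for $b\neq0$. Such a *fixed loop* satisfies Assumption 2 with $\kappa=\log N$.

## 3 Instrumental variable method with delayed residuals

Set

$$
d_N=\Big\lfloor\frac{\log N}{2a}\Big\rfloor,\qquad t=\big\lceil\sqrt{\log\kappa\,\log N}\big\rceil,\qquad d^\pm=d_N\pm t,\qquad m=\lceil2\kappa\log N\rceil .
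$$

Then $t=o(d_N)$, and $\kappa^Ce^{-at/2}\to0$ for every $C$.

The estimator has three steps. Each minimization is carried out to within $1/N$ over a countable dense subset, which ensures measurability.

1. Compute $\eta=R^{-1}r$. Choose $\tilde\theta\in\Theta$ minimizing $\max_{0\le l\le m}|\hat\Gamma(r-y,q^{-l}\eta)-[S(\tilde\theta)R]_l|$.
2. Form $\varepsilon=y-G(\tilde\theta)u$. Choose $\tilde H\in\mathcal H$ minimizing $\max_{0\le l\le m}|\hat\Gamma(\varepsilon,q^{-l}\varepsilon)-\Gamma_l(\tilde H)|$, and put $\tilde e=\tilde W\varepsilon$.
3. With tildes denoting evaluation at $(\tilde\theta,\tilde H)$, compute

$$
\zeta_j=\tilde A_j\eta-\tilde B_j^{>d^+}\tilde e,\qquad f_j=\frac1N\sum_{k=1}^N\zeta_j(k)^\top\tilde e(k),\qquad \hat\theta=\tilde\theta+\tilde J(d^+)^{-1}f. \tag{4}
$$

The first term of $\zeta_j$ is the instrument of [1], prefiltered by $\tilde W$. The second term restores the part of the noise excitation that is more than $d^+$ samples old.

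**Remark 1.** Steps 1 and 2 are chosen to keep the proof short, and we make no claim about their computational cost. Any preliminary estimates in $\Theta\times\mathcal H$ that satisfy (9) below can replace them.

## 4 Statistical analysis

Lemma 1 provides a random variable $Z\ge1$, with all moments bounded uniformly in $N$, that controls every sample covariance. We write $\tilde O(\delta)$ for a quantity of norm at most $C(\kappa Z)^C\delta$, uniformly in $(\theta,H)$. Filters are measured in $\|\cdot\|_*$, and $Z$ is omitted for deterministic quantities.

We first record some consequences of the assumptions. Since $1+l\le2\kappa e^{l/(2\kappa)}$, we have $\|X\|_*\le2\kappa\|X\|_{[1/\kappa]}$ and

$$
\|X\|_*\le(m+1)^2\max_{l\le m}|X_l|+2\kappa N^{-1}\|X\|_{[1/\kappa]}. \tag{5}
$$

Next, $S_u-S_u'=S_u(G'-G)S_u'$ and $W-W'=W(H'-H)W'$. Hence $A_j$, $B_j$ and $J(d)$ are Lipschitz with respect to $|\theta-\theta'|+\|H-H'\|_*$, with constant $\tilde O(1)$, uniformly in $d$.

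Finally, differentiating condition 2 of Assumption 2 gives $|b|\le\kappa\|SF_b\|_2$. Since $F_b=HA_bR^{-1}$, it follows that

$$
J(d)=\tilde O(1),\qquad J(d)^{-1}=\tilde O(1),\qquad 0\le d\le\infty. \tag{6}
$$

### 4.1 Lower bound

**Theorem 1 (Lower bound).** *Under Assumptions 1 and 2,*

$$
N\mathcal M_N\ge(1-o(1))\,c^\top J^\circ(d_N)^{-1}c .
$$

*Proof.* We perturb the plant and let the noise filter conceal the first $d^-$ lags of the change. Put $J=J^\circ(d^-)$ and $b=J^{-1}c/|J^{-1}c|$. Let $D=B_b^{\le d^-}$, evaluated at $(\theta^\circ,H^\circ)$. Consider

$$
\theta^s=\theta^\circ+sb,\qquad W^s=(I-sD)W^\circ,\qquad |s|\le s_N=N^{-1/2}e^{at/2}.
$$

Since $\|D\|_{[a]}\le e^{ad^-}\|B_b\|_*$, we have $\|sD\|_{[a]}=\tilde O(e^{-at/2})\to0$. Also, $D$ is strictly causal. The Neumann series shows that $H^s=H^\circ(I-sD)^{-1}$ lies in $\mathcal H$ for large $N$, with $H^s_0=H_0^\circ$ and $H^s-H^\circ=\tilde O(s_N)$. As $s_N=N^{-1/2+o(1)}$, the whole path lies in the neighborhood in (3).

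Given $r$, the map from $y(1),\dots,y(N)$ to the innovations $e^s=W^s(y-G(\theta^s)u)$ is affine and block triangular. Its diagonal blocks equal $W_0^\circ$. The log-likelihood is therefore $-\frac12\sum_k|e^s(k)|^2$, up to a term independent of $s$. Under the law indexed by $s$,

$$
\partial_se^s=-DW^\circ H^se-W^sF_b(\theta^s)(R\eta-H^se). \tag{7}
$$

The filter from $x$ to (7) is strictly causal. At $s=0$ it equals $[-A_b,\ B_b^{>d^-}]$, and along the path it changes by $\tilde O(s_N)$. The score is thus a sum of martingale differences. By (6), the Fisher information satisfies, uniformly in $s$,

$$
\sum_{k=1}^N\mathbb E|\partial_se^s(k)|^2\le N\big(b^\top Jb+\tilde O(s_N)\big)=(1+o(1))N\,b^\top Jb. \tag{8}
$$

We use the van Trees inequality [13] with the squared-cosine prior. It states that, in a smooth family on $[-s_N,s_N]$ with Fisher information at most $\mathcal I$, every estimator of $s$ has maximal mean squared error at least $(\mathcal I+\pi^2/s_N^2)^{-1}$.

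Here $\pi^2/s_N^2=\pi^2Ne^{-at}=o(Nb^\top Jb)$. Since $c^\top\theta^s=c^\top\theta^\circ+s\,c^\top b$, we obtain

$$
N\mathcal M_N\ge(1-o(1))\frac{(c^\top b)^2}{b^\top Jb}=(1-o(1))\,c^\top J^{-1}c .
$$

Lemma 3 allows $d^-$ to be replaced by $d_N$. $\square$

**Remark 2.** If $H^\circ$ is white, the alternatives in this proof are autoregressions of order below $d_N$. The bound therefore persists when the noise is known to be rational, of unknown order.

### 4.2 Attainment

**Theorem 2 (Exact minimax risk).** *Under Assumptions 1 and 2, the estimator (4) satisfies*

$$
N\,\mathbb E_{\theta,H}\big(c^\top(\hat\theta-\theta)\big)^2=(1+o(1))\,c^\top J(d_N;\theta,H)^{-1}c,
$$

*uniformly over $\theta\in\Theta$, $H\in\mathcal H$ and $c\ne0$. Consequently,*

$$
N\mathcal M_N=(1+o(1))\,c^\top J^\circ(d_N)^{-1}c .
$$

*Proof.* We start with the preliminary estimates. Since $r-y=[SR,\ -SH]x$, Lemma 1 shows that the criterion in Step 1 is $\tilde O(N^{-1/2})$ at the true $\theta$. The same then holds at $\tilde\theta$. Hence the coefficients of $(S(\tilde\theta)-S(\theta))R$ up to lag $m$ are $\tilde O(N^{-1/2})$. By (5) and Assumption 2, so is $\Delta=\theta-\tilde\theta$.

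The filter from $x$ to $\varepsilon$ is

$$
[0,\ H]+(G(\theta)-G(\tilde\theta))S_u[R,\ -H]=[0,\ H]+\tilde O(N^{-1/2}).
$$

By Lemma 1, the criterion in Step 2 is $\tilde O(N^{-1/2})$ at the true $H$, and hence at $\tilde H$. Lemma 2 now gives

$$
|\Delta|+\|\tilde H-H\|_*+\|\tilde W-W\|_*=\tilde O(N^{-1/2}). \tag{9}
$$

We next expand the correction. Write $d=d^+$, $J=J(d;\theta,H)$ and $U=\tilde WH$. Put $X_j=[A_j,\ -B_j]$ and $Y_j=[A_j,\ -B_j^{>d}]$, so that $\langle Y_j,X_i\rangle=J_{ji}$. By (9) and Taylor's theorem, the filters from $x$ to $\tilde e$ and to $\zeta_j$ are

$$
E=[0,\ U]+\sum_i\Delta_iX_i+\tilde O(N^{-1})=[0,\ I]+\tilde O(N^{-1/2}),
$$

$$
\hat Y_j=[\tilde A_j,\ 0]-\tilde B_j^{>d}E=Y_j+\tilde O(N^{-1/2}).
$$

The second block of $\hat Y_j$ vanishes at lags up to $d$. Its inner product with $U$ therefore involves only $U^{>d}$. Since $H$ and $\tilde H$ lie in $\mathcal H$, we have $\|U^{>d}\|_2\le L^2e^{-ad}$. Thus

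$$
\langle\hat Y_j,E\rangle=[J\Delta]_j+\tilde O(e^{-ad}+N^{-1}). \tag{10}
$$

By Lemma 1, the bilinear form $\rho(X,Y)=\operatorname{tr}\hat\Gamma(Xx,Yx)-\langle X,Y\rangle$ has norm $\tilde O(N^{-1/2})$. Since $\langle Y_j,[0,\ I]\rangle=0$,

$$
\rho(\hat Y_j,E)=\xi_j+\tilde O(N^{-1}),\qquad \xi_j=\frac1N\sum_{k=1}^N(Y_jx)(k)^\top e(k)=\tilde O(N^{-1/2}).
$$

Adding (10) gives $f=J\Delta+\xi+\tilde O(e^{-ad}+N^{-1})$. By (6) and (9), $\tilde J(d)^{-1}=J^{-1}+\tilde O(N^{-1/2})$. Therefore

$$
\hat\theta-\theta=J^{-1}\xi+\tilde O\big(N^{-1/2}e^{-at}+N^{-1}\big). \tag{11}
$$

The terms of $\xi$ are martingale differences. With $Y_b=\sum_jb_jY_j$,

$$
N\,\mathbb E(b^\top\xi)^2=\sum_l(1-l/N)_+|Y_{b,l}|^2=b^\top Jb+\tilde O(|b|^2/N).
$$

The remainder in (11) is negligible in mean square by (6), the moment bounds on $Z$, and $\kappa^Ce^{-at}\to0$. This proves the first claim with $d^+$ in place of $d_N$, and Lemma 3 removes the difference.

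On the neighborhood in (3), $J(d_N)=J^\circ(d_N)+\tilde O(N^{-1/3})$. The second claim follows from (6) and Theorem 1. $\square$

For a fixed loop, $J^\circ(d_N)\to J^\circ(\infty)$. At white noise, the covariance of [1] is then locally minimax among all estimators. This is the minimax form of the limit in [4]. Section 5 shows that the conclusion changes for lightly damped modes.

**Remark 3.** For a fixed loop, (4) remains consistent in probability if the noise violates the decay bound and only satisfies $\|H\|_*<\infty$. The analysis of Step 1 is unchanged. Since $\tilde H\in\mathcal H$, the matrix $\tilde J(d^+)^{-1}$ is bounded and $\|\tilde B_j^{>d^+}\|_*$ decays as a power of $N$. Lemma 1 then gives $f\to0$.

## 5 Structured modal models

Consider the modal structure of [1], written as

$$
\sum_{i=1}^K\frac{\sigma_i^2+\nu_i^2}{(p+\sigma_i)^2+\nu_i^2}\,\psi_i\phi_i^\top,\qquad 0<\nu_1<\dots<\nu_K<\pi. \tag{12}
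$$

Here $\phi_i\ne0$, and one entry of each $\psi_i$ is fixed to one. The $i$th block of $\theta$ contains $\sigma_i$, $\nu_i$, $\phi_i$ and the free entries of $\psi_i$. The sampled plant is $G=\sum_i\psi_ig_i\phi_i^\top$, where

$$
g_i(z)=\frac{\gamma_i}{z-z_i}+\frac{\bar\gamma_i}{z-\bar z_i},\qquad z_i=e^{-\sigma_i+\mathrm i\nu_i}.
$$

The coefficient $\gamma_i$ is nonzero and smooth in $(\sigma_i,\nu_i)$, also at $\sigma_i=0$.

The closed-loop poles are those of the interconnection of minimal realizations of $G$ and $C_{\rm d}$. The maps $S$, $S_u$, $SG$, $S_uG$ and $w_i=g_i\phi_i^\top S_u$ have no other poles. If $z_i$ is not a closed-loop pole, then

$$
S(z_i)\psi_i=0,\qquad S_u(z_i)\psi_i=0,\qquad \phi_i^\top S_u(z_i)=0,\qquad w_i(z_i)\psi_i=1. \tag{13}
$$

The first three identities say that $SG$, $S_uG$ and $w_i$ have zero residue at $z_i$. The fourth follows by applying $GS_u=I-S$ to $\psi_i$ at $z=z_i$.

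We also use the residue theorem in the following form. Suppose a real causal filter $X$ is analytic in $|z|>\varrho$ and continuous up to $|z|=\varrho$, apart from simple poles at the $z_i$ and $\bar z_i$. Then

$$
X_l=\sum_i2\operatorname{Re}\big(z_i^{\,l-1}\operatorname{Res}_{z_i}X\big)+O\Big(\varrho^l\max_{|z|=\varrho}|X(z)|\Big). \tag{14}
$$

### 5.1 Lightly damped modes

**Assumption 3 (Light damping).** A fixed controller of full row normal rank stabilizes a fixed model $\theta^{\rm u}$ of the form (12) with all $\sigma_i=0$. The point $\theta^\circ$ differs from $\theta^{\rm u}$ only in its decay rates $\sigma_i=\sigma_{i,N}>0$. These tend to zero, have bounded ratios, and satisfy $\log(1/\sigma_i)=o(\log N)$.

Let $\Phi_r=RR^{\mathsf H}$ and $\Phi_v=H^\circ H^{\circ\mathsf H}$, both evaluated at $e^{\mathrm i\nu_i}$. For $b$ in the $i$th block and $\lambda\in[0,1]$, define a row vector $\chi_b$ and a real symmetric matrix $Q_i(\lambda)$ by

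$$
\chi_b=(\partial_bz_i)\,w_i(z_i)+\gamma_i(\partial_b\phi_i)^\top S_u(z_i), \tag{15}
$$

$$
b^\top Q_i(\lambda)b=(\psi_i^\top\Phi_v^{-1}\psi_i)\;\chi_b(\Phi_r+\lambda\Phi_v)\chi_b^{\mathsf H},
$$

evaluated at $\theta^{\rm u}$. Thus $\lambda$ is the fraction of the noise spectrum that counts as reference.

**Theorem 3 (Usable fraction of the noise).** *Let Assumptions 1 and 3 hold, and let $c^\top\theta$ be $\sigma_i$ or $\nu_i$. The function $V(\lambda)=c^\top Q_i(\lambda)^\dagger c$, where $\dagger$ denotes the pseudoinverse and $c$ is restricted to block $i$, is positive, continuous and strictly decreasing. Moreover,*

$$
N\mathcal M_N\sim\sigma_iV\big(N^{-\sigma_i/a}\big),\qquad c^\top J^\circ(\infty)^{-1}c\sim\sigma_iV(0),\qquad c^\top J^\circ(0)^{-1}c\sim\sigma_iV(1).
$$

*Hence the reference-only variance is asymptotically minimax if and only if $\sigma_i\log N\to\infty$. The known-noise Cramér–Rao bound is asymptotically minimax if and only if $\sigma_i\log N\to0$. For a SISO plant,*

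$$
\mathcal M_N\sim\frac{\sigma_i}{N\big(\Phi_r/\Phi_v+N^{-\sigma_i/a}\big)}. \tag{16}
$$

*Proof.* We first verify Assumption 2. On a small closed ball $\mathcal B$ around $\theta^{\rm u}$, all closed-loop poles lie in $|z|<\varrho$ for some $\varrho<1$. Take $\varrho$ larger than $e^{-a}$ and than the pole radii of $R$. The closed-loop maps are bounded on $|z|\ge\varrho$ and smooth in $\theta$.

If $\partial_bS=-S(\partial_bG)S_u$ vanishes, then $\partial_bG=0$, because $S_u$ has full row normal rank. The double poles give $\partial_bz_j=0$ for all $j$, and the simple poles then give $\partial_b(\psi_j\phi_j^\top)=0$. The normalization forces $b=0$. After shrinking $\mathcal B$, condition 2 therefore holds with a constant in place of $\kappa$. The argument for (6) also gives $J^\circ(\infty)\succeq I/C$.

Let $\sigma$ be the smallest decay rate of $\theta^\circ$. Let $\Theta$ be the part of $\mathcal B$ on which all decay rates are at least $\sigma/2$. There, the impulse responses of $G$ and of its first two derivatives are $O((1+l)^2e^{-\sigma l/2})$. Assumption 2 follows with $\kappa=\sigma^{-4}+\log N$.

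We now expand $J^\circ(d)$. For $b$ in block $j$,

$$
F_b=(\partial_b\psi_j)w_j+\psi_j(\partial_bg_j)\phi_j^\top S_u+\psi_jg_j(\partial_b\phi_j)^\top S_u .
$$

By (13), the double pole in the middle term reduces to a simple one. So the only poles of $F_b$ in $|z|\ge\varrho$ are simple poles at $z_j$ and $\bar z_j$. The residue at $z_j$ is $\psi_j\chi_b$, with (15) evaluated at $\theta^\circ$. By (14),

$$
B_{b,l}=2\operatorname{Re}\big(z_j^{\,l-1}W^\circ(z_j)\psi_j\chi_bH^\circ(z_j)\big)+O(\varrho^l|b|).
$$

The same holds for $A_{b,l}$, with $R$ in place of $H^\circ$.

Insert these expansions into the inner products that define $J^\circ(d)$. All geometric series are bounded, except those with ratio $|z_j|^2$, because the frequencies are distinct and lie in $(0,\pi)$. The exceptional series satisfy

$$
2\sum_{l>d}|z_j|^{2(l-1)}=\sigma_j^{-1}e^{-2\sigma_jd}+O(1).
$$

Evaluating the residues at $\theta^{\rm u}$ instead of $\theta^\circ$ changes them by $O(\sigma)$. Hence, uniformly in $0\le d\le\infty$,

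$$
J^\circ(d)=\operatorname{diag}_j\big(\sigma_j^{-1}Q_j(e^{-2\sigma_jd})\big)+O(1). \tag{17}
$$

The kernel of $Q_j(\lambda)$ is $\{b:\chi_b=0\}$ for every $\lambda$. Let $\mathcal K$ be the direct sum of these kernels. By (13), $\chi_b\psi_i=\partial_bz_i$ in block $i$, so $c\perp\mathcal K$.

Partition (17) according to $\mathcal K^\perp\oplus\mathcal K$. The off-diagonal blocks are $O(1)$, and the $\mathcal K$ block is at least $I/C$. The Schur complement on $\mathcal K^\perp$ is therefore the leading term of (17) plus $O(1)$. That leading term is at least $I/(C\sigma)$ on $\mathcal K^\perp$. Inverting gives

$$
c^\top J^\circ(d)^{-1}c=\sigma_iV(e^{-2\sigma_id})+O(\sigma^2).
$$

Taking $d=d_N,\infty,0$ and applying Theorem 2 proves the three equivalences.

Positivity and continuity of $V$ follow because the kernel does not depend on $\lambda$. Strict monotonicity follows from $\Phi_v\succ0$. In the SISO case, $\psi_i=1$ and $\chi_b=\partial_bz_i$. Then

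$$
b^\top Q_i(\lambda)b=(\Phi_r/\Phi_v+\lambda)\big((\partial_b\sigma_i)^2+(\partial_b\nu_i)^2\big),
$$

which gives (16). $\square$

By (16), the reference-only variance can be divided by $1+N^{-\sigma_i/a}\Phi_v/\Phi_r$, and by no more. Unless $\sigma_i\log N$ is large, this factor is large whenever the reference is weak at the resonance.

### 5.2 Operation without a reference

When $r=0$, the instruments of [1] vanish. The next result shows that $\sigma_i/a$ then determines the convergence rate. No light-damping limit is involved.

**Theorem 4 (No reference).** *Let $r=0$, with the noise as in Assumption 1. Fix a model $\theta^\circ$ of the form (12) with $0<\sigma_j<a$ for all $j$. Suppose that the poles of the fixed controller and the closed-loop poles lie in $|z|<e^{-a}$. Let $c^\top\theta$ be $\sigma_i$ or $\nu_i$. For a sufficiently small closed ball $\mathcal B$ around $\theta^\circ$ and all large $N$,*

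$$
\frac1C\le\inf_T\ \sup_{\theta\in\mathcal B,\,H\in\mathcal H}N^{1-\sigma_i(\theta)/a}\,\mathbb E_{\theta,H}(T-c^\top\theta)^2\le(\log N)^C .
$$

*Proof of the upper bound.* Take $\kappa=\log N$, and take $\mathcal B$ small enough that the hypotheses hold throughout it. The output is $y=Me$, where $M=SH$, $M_0=H_0$ and $M^{-1}=W(I+GC_{\rm d})$.

Choose $(\tilde\theta,\tilde H)\in\mathcal B\times\mathcal H$ minimizing $\max_{l\le m}|\hat\Gamma(y,q^{-l}y)-\Gamma_l(\tilde M)|$ to within $1/N$. Lemmas 1 and 2 give $\tilde M^{-1}-M^{-1}=\tilde O(N^{-1/2})$.

The residue of $M^{-1}$ at $z_j$ is $P_j=\gamma_jW(z_j)\psi_j\phi_j^\top C_{\rm d}(z_j)$. If $\phi_j^\top C_{\rm d}(z_j)$ were zero, $S^{-1}$ would be analytic at $z_j$, contradicting (13). Compactness of $\mathcal B$ and $|H(z_j)|\le L$ therefore give $|P_j|\ge1/C$.

Apply (14) with $\varrho=e^{-a}$ to both inverse filters. For $l>d_N$,

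$$
\sum_j2\operatorname{Re}\big(P_jz_j^{\,l-1}-\tilde P_j\tilde z_j^{\,l-1}\big)=\tilde O(N^{-1/2}). \tag{18}
$$

List the $4K$ nodes of this exponential sum and delete the entry $z_i$. Let $\Pi$ be the monic polynomial with the remaining entries as roots. Combining (18) for $l=d_N+1,\dots,d_N+4K$ with the coefficients of $\Pi$ gives

$$
P_i\,z_i^{\,d_N}\,\Pi(z_i)=\tilde O(N^{-1/2}).
$$

For small $\mathcal B$, every root other than $\tilde z_i$ stays away from $z_i$. Thus $|\Pi(z_i)|\ge|\tilde z_i-z_i|/C$, and $|\tilde z_i-z_i|=\tilde O(N^{-(1-\sigma_i/a)/2})$. The moment bounds on $Z$ give the claim for $T=c^\top\tilde\theta$.

*Proof of the lower bound.* Write $\sigma=\sigma_i(\theta^\circ)$ and $d=d_N$. Let $\theta'=\theta^\circ+sc$, where $s=\epsilon N^{-(1-\sigma/a)/2}$ and $\epsilon>0$ is a small constant. Define

$$
\Xi=W^\circ(S^\circ)^{-1}S'H^\circ=I+W^\circ\psi_i(g_i^\circ-g_i')\phi_i^\top S_u'H^\circ .
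$$

The map $g_i'\phi_i^\top S_u'=w_i'$ has only closed-loop poles. So the only poles of $\Xi$ in $|z|>e^{-a}$ are simple poles at $z_i^\circ$ and its conjugate.

On $|z|=e^{-a}$, and on small fixed circles around these two poles, $\Xi-I=O(s)$. The residues are therefore $O(s)$. By (14), $|\Xi_l|\le Cse^{-\sigma l}$ for $l\ge1$, while $\Xi_0=I$.

Put $W'=\Xi^{\le d}W^\circ$. Since

$$
\|\Xi^{\le d}-I\|_{[a]}\le Cse^{(a-\sigma)d}\le C\epsilon,
$$

the filter $H'=(W')^{-1}$ belongs to $\mathcal H$ for small $\epsilon$. Under $(\theta^\circ,H^\circ)$, the innovations computed from $(\theta',H')$ are

$$
e'=W'(S')^{-1}y=\Xi^{\le d}\Xi^{-1}e=e-\Xi^{>d}\Xi^{-1}e .
$$

The difference $e'-e$ depends only on the past of $e$, and $W'_0=W^\circ_0$. The Kullback–Leibler divergence between the two data laws is therefore

$$
\frac12\sum_{k=1}^N\mathbb E|e'(k)-e(k)|^2\le CNs^2e^{-2\sigma d}\le C\epsilon^2 .
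$$

For small $\epsilon$, Pinsker's inequality bounds their total variation distance by $1/2$. By Le Cam's two-point argument [14], every estimator then errs by at least $s/2$, with probability at least $1/4$, under one of the two laws. Its maximal mean squared error is at least $s^2/16$. Since $s\log N\to0$, the normalizing factors at $\theta^\circ$ and $\theta'$ are asymptotically equal. $\square$

## 6 Numerical illustration

We evaluate the fraction $N^{-\sigma_i/a}$ for the time constants in [1, Section 6]. That example has damping ratios $0.02$, sampling frequency 100 Hz, and $\omega_i^{-2}=0.101,\ 0.0129,\ 0.0062$. Its noise filter $(1+0.5q^{-1})/(1-0.85q^{-1})$ admits $a=0.1$.

| Mode | $\sigma_i$ per sample | Fraction at $N=10^3$ | Fraction at $N=10^5$ | $N$ at which it is $1/2$ |
|---|---|---|---|---|
| 1 | $6.3\cdot10^{-4}$ | 0.96 | 0.93 | about $10^{48}$ |
| 2 | $1.8\cdot10^{-3}$ | 0.89 | 0.82 | about $10^{17}$ |
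| 3 | $2.5\cdot10^{-3}$ | 0.84 | 0.75 | about $10^{12}$ |

These are values of an asymptotic formula, not simulation results. They show how slowly the fixed-loop limit is approached at such damping. We do not claim a gain in the particular experiment of [1], whose signal-to-noise ratio is high and whose controller need not satisfy Assumption 3.

## 7 Conclusions

For Gaussian signals, a known controller and a known exponential bound on the noise memory, ignorance of the noise dynamics costs the first $(\log N)/(2a)$ lags of the noise information. Under Assumptions 1 and 2, no estimator recovers those lags in the local minimax sense, and one IV step recovers all the others.

For lightly damped modes under a controller that stabilizes the undamped plant, the recovered fraction is $N^{-\sigma/a}$. The reference-only covariance becomes optimal for such a pole only at sample sizes exponential in $a/\sigma$. Adaptation to an unknown $a$, non-Gaussian noise, and the logarithmic gap in Theorem 4 are not settled here.

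## Appendix A. Technical lemmas

**Lemma 1.** *There is $Z=Z_N\ge1$, depending only on $x$, with $\sup_N\mathbb EZ^n<\infty$ for every $n$, such that*

$$
\Big|\hat\Gamma(Xx,Yx)-\sum_lX_lY_l^\top\Big|\le ZN^{-1/2}\|X\|_*\|Y\|_*
$$

*simultaneously for all causal filters $X,Y$ of finite norm. In particular, the filters may depend on the data.*

*Proof.* Let $\Lambda_{jl}=\hat\Gamma(q^{-j}x,q^{-l}x)$, and put

$$
Z=1+\sup_{j,l\ge0}\frac{\sqrt N\,|\Lambda_{jl}-\delta_{jl}I|}{(1+j)(1+l)}.
$$

The inequality follows from $\hat\Gamma(Xx,Yx)=\sum_{j,l}X_j\Lambda_{jl}Y_l^\top$.

We have $\mathbb E\Lambda_{jl}=\delta_{jl}(1-j/N)_+I$, so the means contribute a bounded amount to $Z$. Each centered entry of $\Lambda_{jl}$ is a Gaussian polynomial of degree two with variance at most $2/N$. For $n\ge2$, the $L^n$ norm of such a polynomial is at most $n-1$ times its $L^2$ norm [15, Chapter 5]. Bounding the $n$th power of the supremum by the sum over $j,l$ gives a convergent series. $\square$

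**Lemma 2.** *Let $M,\tilde M$ be square causal filters with causal inverses and symmetric positive definite coefficients at lag zero. Suppose that all four filters have $\|\cdot\|_{[1/\kappa]}$ norm at most $C$. Put $\delta=N^{-1}+\max_{0\le l\le m}|\Gamma_l(M)-\Gamma_l(\tilde M)|$. Then $M-\tilde M$ and $M^{-1}-\tilde M^{-1}$ are $\tilde O(\delta)$.*

*Proof.* Extend $\|\cdot\|_*$ to two-sided series with the weight $1+|l|$, and write $M^\sim=\sum_lM_l^\top q^l$. The coefficients of $MM^\sim$ are the $\Gamma_l(M)$ and their transposes. By (5), $E=MM^\sim-\tilde M\tilde M^\sim$ is $\tilde O(\delta)$. With $U=\tilde M^{-1}M$,

$$
U-(U^{-1})^\sim=\tilde M^{-1}E(M^{-1})^\sim=\tilde O(\delta).
$$

The series $(U^{-1})^\sim$ has no positive lags, so $U^{>0}=\tilde O(\delta)$. At lag zero we obtain $\tilde M_0^{-1}M_0-\tilde M_0M_0^{-1}=\tilde O(\delta)$, and hence $M_0^2-\tilde M_0^2=\tilde O(\delta)$.

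For $X=M_0-\tilde M_0$, this last difference equals $M_0X+X\tilde M_0$. Its inner product with $X$ is at least $|X|^2/C$, so $X=\tilde O(\delta)$. Thus $U-I=\tilde O(\delta)$. The identities $M-\tilde M=\tilde M(U-I)$ and $\tilde M^{-1}-M^{-1}=(U-I)M^{-1}$ finish the proof. $\square$

**Lemma 3.** *Under Assumptions 1 and 2, uniformly in $N$, $\theta$, $H$ and $0\le d\le d'<\infty$,*

$$
J(d')\preceq J(d)\preceq\Big(1+C\,\frac{d'-d}{d+1}\Big)J(d').
$$

*Proof.* We use a pointwise inequality for shift-invariant spaces, of the type studied in [16]. Each entry of $F_b$ is a stable rational function of bounded degree. The left shifts of its impulse response span a subspace of $\ell^2$ of dimension at most some constant $n_0$.

Let $\tau_l$ be the maximum of $|f_l|^2$ over unit vectors $f$ in this subspace. The left shift is a contraction that preserves the subspace, so $\tau_{l+1}\le\tau_l$. Expanding in an orthonormal basis shows that $\sum_l\tau_l$ equals the dimension. Hence $\tau_l\le n_0/(l+1)$. Summing over entries gives

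$$
|F_{b,l}|^2\le\frac{n_0\|F_b\|_2^2}{l+1}.
$$

Now $B_{b,l}=\sum_{i+j\le l}W_iF_{b,l-i-j}H_j$, and $l+1\le(l-i-j+1)(1+i)(1+j)$. Using $F_b=HA_bR^{-1}$,

$$
|B_{b,l}|^2\le\frac{n_0\|W\|_*^2\|H\|_*^2\|F_b\|_2^2}{l+1}\le\frac{C\|A_b\|_2^2}{l+1}.
$$

Sum this over $d<l\le d'$, and use $\|A_b\|_2^2\le b^\top J(d')b$. $\square$
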